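\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Convergence Conditions and Rates for a Minimax Algorithm in Non-IID Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when and how fast the minimax algorithm of Xu and Xuan converges. Its accumulation points are stationary for every problem with $C^1$ data if and only if the Armijo constant $c$ is at most the backtracking factor $\sigma$. For the original choice $c=\sigma=1/2$ and convex data, the iterates converge to a minimizer whenever one exists. We also bound the number of iterations for an arbitrary modulus of continuity of the gradients. For Lipschitz gradients, the rates are $k^{-1/4}$ for stationarity, $k^{-1/3}$ for convex problems and $k^{-1}$ for strongly convex problems. We prove matching lower bounds for every admissible choice of the parameters.
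\end{abstract}

\section{Introduction}

When training data come from several sources with different distributions, a small average loss may hide a large loss on one source. A natural remedy is to minimize the largest of the mean losses $f_1,\dots,f_N$ of the sources (see e.g.\ \cite{XX19}). This gives a finite minimax problem with objective $\Phi=\max_j f_j$.

In \cite{XX}, Xu and Xuan proposed a method for this problem, called Algorithm X. It computes a direction from a quadratic program, normalizes it, and runs an Armijo search based on the directional derivative of $\Phi$. Their main results assume that the $f_j$ are bounded below and have uniformly continuous gradients. They state that accumulation points are stationary, and that the iterates converge if the $f_j$ are strictly convex \cite[Theorems 4.6 and 4.7]{XX}. No rate is given. Moreover, the argument relies on an intermediate statement that is false (Remark \ref{gap}).

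The direction is that of the linearization method of Pshenichny and of Pironneau and Polak \cite{PD,PP}. In that method a step is tested against the decrease predicted by the quadratic program. With tests of this kind, accumulation points are stationary for $C^1$ data \cite[Section 2.4]{Pol}. For Lipschitz gradients one has $O(\varepsilon^{-2})$ complexity \cite{CGT11,DP}, and linear convergence under strong convexity \cite{Nes,Pol}. Recent work such as \cite{Zhao} applies the line search to a smoothed objective. These results do not cover Algorithm X, whose test uses a quantity that jumps at the kinks of $\Phi$. Such jumps are known to stall gradient methods \cite{DM}, in a way that can depend on the Armijo constant \cite{AO}.

In this paper, we give a sharp analysis of Algorithm X itself. Let $c$ be its Armijo constant and $\sigma$ its backtracking factor. For $c\le\sigma$, we prove stationarity for all $C^1$ data, with neither of the two hypotheses of \cite{XX} (Theorem \ref{stat}). If also $c\ge1/2$, strict convexity can be replaced by convexity, provided that a minimizer exists (Theorem \ref{convex}). For every $c>\sigma$, the algorithm fails on a maximum of two strongly convex quadratics (Theorem \ref{fail}). Thus the choice $c=\sigma=1/2$ of \cite{XX} lies on the boundary of the region of convergence. For $c\le\sigma$, we then find the worst-case number of iterations (Theorems \ref{count}--\ref{lower}):
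\begin{center}
\begin{tabular}{lll}
\hline
Functions $f_j$ & Target & Iterations\\
\hline
gradients with modulus $t+t^\nu$, $0<\nu\le1$ & $\varepsilon$-stationarity & $\Theta(\varepsilon^{-1-3/\nu})$\\
convex, Lipschitz gradients & $\Phi-\min\Phi\le\varepsilon$ & $\Theta(\varepsilon^{-3})$\\
strongly convex, Lipschitz gradients & $\Phi-\min\Phi\le\varepsilon$ & $\Theta(\varepsilon^{-1})$\\
\hline
\end{tabular}
\end{center}
The upper bounds do not depend on the dimension or on $N$. The lower bounds concern this algorithm, and show that it is slower in the worst case than the classical method. To our knowledge, the threshold $c=\sigma$ and these bounds are new.

\section{Preliminaries}

We study the problem
\[
\min_{x\in\R^n}\Phi(x),\qquad \Phi(x)=\max_{1\le j\le N}f_j(x),
\]
where $f_j\in C^1(\R^n)$. The two hypotheses of \cite{XX} are used only where they are named.

\medskip
\textbf{(H1)} All $f_j$ are bounded below by a constant $M$.

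\textbf{(H2)} $\|\nabla f_j(x)-\nabla f_j(y)\|\le w(\|x-y\|)$ for all $x,y,j$, where the modulus $w:[0,\infty)\to[0,\infty)$ is nondecreasing and $w(0+)=w(0)=0$.
\medskip

Write $\Lambda(x)=\{j:f_j(x)=\Phi(x)\}$. The directional derivative of $\Phi$ is
\[
\Phi'(x;d)=\max_{j\in\Lambda(x)}\ip{\nabla f_j(x)}{d},
\]
and $x$ is called stationary if $\Phi'(x;d)\ge0$ for all $d$. When $\Phi$ is convex, its stationary points are its minimizers (see \cite{DM}).

\begin{definition}
Let $m_x(z)=\max_j\{f_j(x)+\ip{\nabla f_j(x)}{z-x}\}$, and set
\[
p(x)=\operatorname*{arg\,min}_{q\in\R^n}\Big\{m_x(x+q)+\frac12\|q\|^2\Big\},
\qquad \theta(x)=\Phi(x)-m_x(x+p(x)).
\]
We call $x$ \emph{$\varepsilon$-stationary} if $\theta(x)<\varepsilon^2$.
\end{definition}

The minimization is strongly convex. Its optimality condition says that $q=p(x)$ if and only if
\begin{equation}\label{kkt}
q=-\sum_j\lambda_j\nabla f_j(x)
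\end{equation}
for a probability vector $\lambda$ supported on the indices attaining the maximum in $m_x(x+q)$. For this $\lambda$, put $e(x)=\Phi(x)-\sum_j\lambda_jf_j(x)\ge0$. The first lemma collects standard facts.

\begin{lemma}\label{basic}
Write $p=p(x)$, $\theta=\theta(x)$ and $e=e(x)$.
\begin{enumerate}
\item[(a)] $\theta=e+\|p\|^2$, and $m_x(z)\ge m_x(x+p)-\ip{p}{z-x-p}$ for all $z$.
\item[(b)] $\Phi'(x;p)\le-\theta$.
\item[(c)] The function $E(x)=\max_q\{\Phi(x)-m_x(x+q)-\frac12\|q\|^2\}$ satisfies $\theta/2\le E(x)\le\theta$.
\item[(d)] Stationarity of $x$, $p=0$ and $\theta=0$ are equivalent. If $x$ is not stationary, then $\theta(\cdot)$ is bounded away from zero near $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\lambda$-average of the linearizations is $\Phi(x)-e-\ip{p}{z-x}$. It is at most $m_x(z)$, with equality at $z=x+p$. This gives (a). For $j\in\Lambda(x)$, we have $\Phi(x)+\ip{\nabla f_j(x)}{p}\le\Phi(x)-\theta$, which is (b). Part (c) follows from $E(x)=\theta-\frac12\|p\|^2$ and (a).

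By (a) and the definition of $\theta$, $p=0$ if and only if $\theta=0$. By (b), this holds at stationary points. If $\Phi'(x;d)<0$, then $m_x(x+td)=\Phi(x)+t\Phi'(x;d)$ for small $t>0$. Hence the expression maximized in (c) is positive for some $q=td$. For fixed $q$ it is continuous in $x$, and (d) follows.
\end{proof}

\begin{lemma}\label{stable}
Let $h=\|x'-x\|$. Suppose that $\|\nabla f_j(y)-\nabla f_j(z)\|\le\omega$ for all $j$ and all $y,z\in[x,x']$. Then
\[
\|p(x')-p(x)\|\le h+\omega+\sqrt{2\omega(h+\|p(x)\|)}.
\]
\end{lemma}

\begin{proof}
Put $p=p(x)$, $p'=p(x')$, $y=x+p$, $y'=x'+p'$ and $D=\|p'-p\|$. The linearizations of $f_j$ at $x$ and $x'$ differ by at most $\omega h$ at each of these two points, and their gradients differ by at most $\omega$. Thus
\[
|m_x(z)-m_{x'}(z)|\le\omega\big(h+\min\{\|z-x\|,\|z-x'\|\}\big).
\]
Applying Lemma \ref{basic}(a) at $x$ and at $x'$, we obtain
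\begin{align*}
D^2-hD\le\ip{p'-p}{y'-y}
&\le(m_x-m_{x'})(y')+(m_{x'}-m_x)(y)\\
&\le\omega(2h+2\|p\|+D).
\end{align*}
Solving this quadratic inequality gives the claim.
\end{proof}

\begin{lemma}\label{grad}
Under \textbf{(H1)} and \textbf{(H2)}, if $\Phi(x)\le\Phi(x_0)$, then for all $j$,
\begin{equation}\label{G}
\|\nabla f_j(x)\|\le G:=1+\Phi(x_0)-M+w(1).
\end{equation}
\end{lemma}

\begin{proof}
Take a unit vector $d$ with $\ip{\nabla f_j(x)}{d}=-\|\nabla f_j(x)\|$. Then $M\le f_j(x+d)\le\Phi(x_0)-\|\nabla f_j(x)\|+w(1)$.
\end{proof}

\section{Algorithm}

We now recall the method of \cite{XX}, leaving its parameters free.

\renewcommand{\thealgorithm}{X}
\begin{algorithm}[H]
\caption{(Xu and Xuan)}
\begin{algorithmic}[1]
\State Choose $x_0\in\R^n$ and $c,\sigma\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Compute $p_k=p(x_k)$.
\If{$p_k=0$}
\State Set $d_k=0$ and $\alpha_k=1$.
\Else
\State Set $d_k=p_k/\|p_k\|$.
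\State Let $\alpha_k$ be the first $\alpha$ among $1,\sigma,\sigma^2,\dots$ with
\[
\Phi(x_k+\alpha d_k)<\Phi(x_k)+c\alpha\Phi'(x_k;d_k).
\]
\EndIf
\State Set $x_{k+1}=x_k+\alpha_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{XX}, $p_k$ is obtained from the dual quadratic program, $c=\sigma=1/2$, and $x_0=0$. Any starting point can be moved to $0$ by a translation. As in the analysis of \cite{XX}, we take the quadratic programs to be solved exactly. The line search is finite by Lemma \ref{basic}(a),(b).
\end{remark}

\begin{remark}\label{gap}
The proof of stationarity in \cite{XX} uses the assertion $\Phi'(x_k;d_k)\to0$ \cite[Theorem 4.5]{XX}. This assertion fails for $f_{1,2}(x)=(x-\frac13\pm1)^2$ with $x_0=0$ and $c=\sigma=1/2$. Indeed, all iterates are dyadic rationals, so $x_k\ne\frac13$ and $\Phi'(x_k;d_k)\le-2$ for every $k$. Also, \cite[Theorem 4.7]{XX} needs the existence of a minimizer, as the single function $\log(1+\exp x)$ shows. We use none of the convergence results of \cite{XX}.
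\end{remark}

\section{Convergence Analysis}

Throughout this section, write
\[
\theta_k=\theta(x_k),\quad e_k=e(x_k),\quad s_k=-\Phi'(x_k;d_k),\quad
\Delta_k=\Phi(x_k)-\Phi(x_{k+1}).
\]
These numbers are nonnegative. When $p_k\ne0$, let $\mu_k=\theta_k/\|p_k\|$ be the slope predicted by the model. Lemma \ref{basic} and the Armijo test give
\begin{equation}\label{chain}
\|p_k\|\le\sqrt{\theta_k}\le\mu_k\le s_k\le\max_j\|\nabla f_j(x_k)\|,
\qquad \Delta_k\ge c\alpha_k\mu_k.
\end{equation}

A nearby kink can make $\alpha_k$ arbitrarily small even when $\theta_k$ is large. Our first theorem shows that, if $c\le\sigma$, every such short step lowers $s_k$ by a definite amount. Set
\[
\kappa_1=\frac{1-\sigma}{4\sigma},\qquad \kappa_2=\frac{49}{\sigma(1-\sigma)},\qquad
\beta_k=\frac{\alpha_k}{\sigma},
\]
and let $\omega_k$ be the maximum of $\|\nabla f_j(y)-\nabla f_j(z)\|$ over all $j$ and all $y,z\in[x_k,x_k+\beta_kd_k]$.

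\begin{theorem}\label{key}
Suppose $c\le\sigma$, $0<\varepsilon\le1$ and $\theta_k\ge\varepsilon^2$. Let $G\ge1$ bound the norms of all the gradients at $x_k$ and $x_{k+1}$. Then
\[
s_{k+1}\le s_k-\mu_k\Big(\kappa_1-\kappa_2\frac{G^2(\beta_k+\omega_k)}{\varepsilon^3}\Big).
\]
\end{theorem}

\begin{proof}
We drop the index $k$ and write $+$ for $k+1$. Put
\[
\rho=\|p\|,\qquad\zeta=\beta+\omega,\qquad Q=\mu G^2\zeta/\varepsilon^3.
\]
The claim is $s_+\le s-\kappa_1\mu+\kappa_2Q$. If $\alpha=1$ or $\zeta>\theta/(4G)$, then $Q\ge G/4$ because $\mu\ge\varepsilon$. In that case,
\[
s_+-s+\kappa_1\mu\le(1+\kappa_1)G\le4(1+\kappa_1)Q\le\kappa_2Q.
\]
So assume that $\alpha<1$ and $\zeta\le\theta/(4G)$. Since $\theta=\mu\rho\le G\rho$, we have $\zeta\le\rho/4$.

The trial step $\beta$ was rejected. Take $j\in\Lambda(x+\beta d)$ and put $q=-\ip{\nabla f_j(x)}{d}$. By the mean value theorem, for $0\le t\le\beta$,
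\begin{equation}\label{back}
f_j(x+td)\ge f_j(x+\beta d)+(\beta-t)(q-\omega)
\ge\Phi(x)-c\beta s+(\beta-t)(q-\omega).
\end{equation}
On the other hand, $f_j(x)-\rho q\le m_x(x+p)=\Phi(x)-\theta$. Together with \eqref{back} at $t=0$, this yields
\[
(\rho-\beta)q\ge\theta-\beta(cs+\omega)\ge\theta-2G\zeta\ge\theta/2.
\]
Hence $q\ge\mu/2$. Now \eqref{back} at $t=\alpha$ gives
\[
\Phi(x_+)-\Phi(x)\ge-c\beta s+(\beta-\alpha)(\mu/2-\omega).
\]
Take $i\in\Lambda(x_+)$. Then
\[
\Phi(x_+)-\Phi(x)\le f_i(x_+)-f_i(x)\le\alpha\big(\ip{\nabla f_i(x_+)}{d}+\omega\big).
\]
Comparing the last two inequalities and dividing by $\alpha$, we get
\begin{equation}\label{frozen}
-\ip{\nabla f_i(x_+)}{d}\le\frac{c}{\sigma}s-2\kappa_1\mu+\frac{\omega}{\sigma}.
\end{equation}

It remains to account for the change of direction. By Lemma \ref{stable} and $\zeta\le\rho/4$,
\[
\|p_+-p\|\le\zeta+\sqrt{5\zeta\rho/2}\le3\sqrt{\zeta\rho}.
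\]
We have $\|d_+-d\|\le2\|p_+-p\|/\rho$, also when $p_+=0$. Since $G^2\zeta/\rho=Q\varepsilon^3/\theta\le\mu Q$, it follows that $G\|d_+-d\|\le6\sqrt{\mu Q}$. Moreover, $\omega\le\zeta\le\min\{\mu,Q\}\le\sqrt{\mu Q}$. Using \eqref{frozen} and $c\le\sigma$, we conclude that
\[
s_+\le-\ip{\nabla f_i(x_+)}{d_+}
\le s-2\kappa_1\mu+\frac7\sigma\sqrt{\mu Q}
\le s-\kappa_1\mu+\frac{49}{4\kappa_1\sigma^2}Q.
\]
The last coefficient equals $\kappa_2$.
\end{proof}

The next two theorems require neither \textbf{(H1)} nor \textbf{(H2)}.

\begin{theorem}\label{stat}
If $c\le\sigma$, then every accumulation point of $\{x_k\}$ is stationary.
\end{theorem}

\begin{proof}
Suppose that $\bar x$ is a nonstationary accumulation point. By Lemma \ref{basic}(d), there are $r>0$ and $\varepsilon\in(0,1]$ with $\theta\ge\varepsilon^2$ on the ball $B(\bar x,2r)$. By \eqref{chain}, $\alpha_k\le\Delta_k/(c\varepsilon)$ whenever $x_k$ is in this ball. Since $\Phi(x_k)$ decreases to $\Phi(\bar x)$, we can choose $k_0$ with
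\[
\|x_{k_0}-\bar x\|<r,\qquad\Phi(x_{k_0})-\Phi(\bar x)<c\varepsilon r.
\]
By induction, $\sum_{k_0\le k<l}\alpha_k<r$ and $x_l\in B(\bar x,2r)$ for all $l\ge k_0$. Thus $\beta_k\to0$. The gradients are bounded and uniformly continuous on bounded sets, so $\omega_k\to0$ as well. Theorem \ref{key} then gives $s_{k+1}\le s_k-\kappa_1\varepsilon/2$ for all large $k$. This contradicts $s_k\ge0$.
\end{proof}

For convex functions, we combine this result with the classical quasi-Fej\'er argument (see e.g.\ \cite{BGIS}).

\begin{theorem}\label{convex}
Suppose $c\le\sigma$ and each $f_j$ is convex. Then $\Phi(x_k)\to\inf\Phi$, and the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ has no minimizer, then $\|x_k\|\to\infty$.
\item[(b)] If $\Phi$ has exactly one minimizer, then $\{x_k\}$ converges to it.
\item[(c)] If $c\ge1/2$ and $\Phi$ has a minimizer, then $\{x_k\}$ converges to a minimizer.
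\end{enumerate}
\end{theorem}

\begin{proof}
If some $p_k=0$, the sequence stays at a minimizer. Otherwise, put $t_k=\alpha_k/\|p_k\|$, so that $t_k(e_k+\|p_k\|^2)\le\Delta_k/c$ by \eqref{chain}. With $\lambda$ as in \eqref{kkt}, convexity gives, for every $z$,
\begin{equation}\label{sub}
\Phi(z)\ge\sum_j\lambda_jf_j(z)\ge\Phi(x_k)-e_k-\ip{p_k}{z-x_k}.
\end{equation}
Expanding $\|x_k+t_kp_k-z\|^2$, we therefore obtain
\begin{equation}\label{fejer}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\frac{2\Delta_k}{c}
-t_k\Big(2\big(\Phi(x_k)-\Phi(z)\big)-\frac{\Delta_k}{c}\Big).
\end{equation}

Suppose that $\lim\Phi(x_k)>\Phi(z)$ for some $z$. Then $\sum\Delta_k<\infty$, and the last bracket is positive for large $k$. Hence $\{x_k\}$ is bounded. By Theorem \ref{stat}, it accumulates at a minimizer, which is a contradiction. Thus $\Phi(x_k)\to\inf\Phi$.

In case (a), there is no accumulation point. In case (b), the convex function $\Phi$ has bounded sublevel sets, and its minimizer is the only possible accumulation point. In case (c), let $z$ be any minimizer. Then $\Delta_k\le\Phi(x_k)-\Phi(z)$, so by \eqref{fejer} the sequence
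\begin{equation}\label{lyap}
\|x_k-z\|^2+\frac2c\big(\Phi(x_k)-\min\Phi\big)
\end{equation}
is nonincreasing. Hence $\{x_k\}$ has an accumulation point, which is a minimizer. With this point as $z$, \eqref{lyap} tends to zero along a subsequence, and therefore along the whole sequence.
\end{proof}

The condition $c\le\sigma$ cannot be relaxed, even under \textbf{(H1)}, \textbf{(H2)} and strong convexity.

\begin{theorem}\label{fail}
If $c>\sigma$, then there are two strongly convex quadratics on $\R$ for which Algorithm X, started at $0$, converges to a nonstationary point.
\end{theorem}

\begin{proof}
Choose a positive integer power $q$ of $\sigma$ such that $c':=\sigma/(1-q)<c$. Put
\[
\bar x=\frac1{1-q},\qquad S=\max\Big\{\frac1{1-c},\frac1{c-c'}\Big\}>1,
\]
\[
f_1(x)=\tfrac12(x-\bar x)^2-S(x-\bar x),\qquad f_2(x)=\tfrac12(x-\bar x)^2-(x-\bar x).
\]
Then $\Phi=f_1$ to the left of $\bar x$, and $\Phi'(\bar x;1)=-1$. We show by induction that $r_k:=\bar x-x_k=q^k/(1-q)$, which holds for $k=0$.

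At such a point, $d_k=1$ and $s_k=S+r_k$. The trial step $\alpha=q^k<r_k$ decreases $\Phi$ by $s_k\alpha-\alpha^2/2$. It passes the test because $(1-c)s_k\ge1>\alpha/2$. Any earlier trial step $t$ satisfies $t\ge q^k/\sigma$, that is, $r_k\le c't$. Therefore,
\[
\Phi(x_k)-\Phi(x_k+t)\le f_1(x_k)-f_2(x_k+t)\le s_kr_k+t\le(c's_k+1)t\le cs_kt,
\]
and $t$ is rejected. Thus $\alpha_k=q^k$ and $r_{k+1}=q^{k+1}/(1-q)$. It follows that $x_k\to\bar x$.
\end{proof}

We turn to rates. The following theorem uses exactly the hypotheses of \cite{XX}.

\begin{theorem}\label{count}
Assume $c\le\sigma$, \textbf{(H1)} and \textbf{(H2)}, and let $G$ be given by \eqref{G}. Let $0<\varepsilon\le1$, and let $\tau>0$ satisfy
\[
\tau+w(\tau)\le\frac{(1-\sigma)^2\varepsilon^3}{400\,G^2}.
\]
If $\theta_i\ge\varepsilon^2$ for $k\le i<l$, then
\begin{equation}\label{run}
l-k\le\frac{2G}{\kappa_1\varepsilon}+\frac{\Phi(x_k)-\Phi(x_l)}{c\sigma\varepsilon\tau}.
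\end{equation}
In particular, an $\varepsilon$-stationary point is reached in $O(1/(\varepsilon\tau))$ iterations. Moreover, $\theta_k\to0$ and $p_k\to0$, whether or not $\{x_k\}$ is bounded.
\end{theorem}

\begin{proof}
Dividing a segment into pieces of length at most $\tau$ shows that $\omega_i\le\lceil\beta_i/\tau\rceil w(\tau)$. Hence $\beta_i+\omega_i\le(1+\beta_i/\tau)(\tau+w(\tau))$. Our choice of $\tau$ gives $\kappa_2G^2(\tau+w(\tau))/\varepsilon^3\le\kappa_1/2$. By Theorem \ref{key} and \eqref{chain},
\[
s_{i+1}\le s_i-\frac{\kappa_1}2\mu_i+\frac{\kappa_1\mu_i\beta_i}{2\tau}
\le s_i-\frac{\kappa_1\varepsilon}2+\frac{\kappa_1\Delta_i}{2c\sigma\tau}.
\]
Summing, and using $s_k\le G$ and $s_l\ge0$, we obtain \eqref{run}.

For the last assertion, consider the set $\{\Phi\le\Phi(x_0)\}$. There $\|p(x)\|\le G$, so the maximum defining $E$ may be restricted to $\|q\|\le G$. For two points of this set at distance $h$, it follows that
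\[
|E(x)-E(x')|\le2h\big(G+w(h)\big)+Gw(h).
\]
Suppose that $\theta_k\ge4\varepsilon^2$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\theta_l<\varepsilon^2$; it exists by \eqref{run}. Lemma \ref{basic}(c) gives $E(x_k)-E(x_l)\ge\varepsilon^2$. However, $\|x_k-x_l\|\le(\Phi(x_k)-\Phi(x_l))/(c\varepsilon)\to0$ as $k\to\infty$. This contradicts the preceding estimate.
\end{proof}

\begin{theorem}\label{rates}
Assume $c\le\sigma$, \textbf{(H1)}, and \textbf{(H2)} with $w(t)=Lt$. For all $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\min_{i\le k}\sqrt{\theta_i}\le Ck^{-1/4}$.
\item[(b)] If the $f_j$ are convex and every iterate is within distance $R$ of some minimizer, then $\Phi(x_k)-\min\Phi\le Ck^{-1/3}$.
\item[(c)] If the $f_j$ are $\gamma$-strongly convex, then $\Phi(x_k)-\min\Phi\le Ck^{-1}$.
\end{enumerate}
Here $C$ depends only on $c$, $\sigma$, $L$, an upper bound for $\Phi(x_0)-M$, and on $R$ in (b) or $\gamma$ in (c).
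\end{theorem}

\begin{proof}
We allow $C$ to change from line to line. Taking $\tau$ proportional to $\varepsilon^3$, we can write \eqref{run} as
\begin{equation}\label{run2}
l-k\le C\big(\varepsilon^{-1}+\varepsilon^{-4}(\Phi(x_k)-\Phi(x_l))\big).
\end{equation}
Part (a) follows by taking $\varepsilon=G^{-1}\min_{i\le k}\sqrt{\theta_i}\le1$, if this number is positive.

Put $\delta_k=\Phi(x_k)-\min\Phi\le G$. In case (b), \eqref{sub} gives
\[
\delta_k\le e_k+R\|p_k\|\le(G+R)\sqrt{\theta_k}.
\]
In case (c), we may add $\frac\gamma2\|z-x_k\|^2$ to the right side of \eqref{sub}, and so
\[
\delta_k\le e_k+\|p_k\|^2/(2\gamma)\le(1+1/\gamma)\theta_k.
\]
Thus $\sqrt{\theta_k}\ge\delta_k^{q}/C$, with $q=1$ in (b) and $q=1/2$ in (c). For $0<t\le G$, the indices with $t<\delta_k\le2t$ are consecutive. Apply \eqref{run2} with $\varepsilon=t^q/C$, enlarging $C$ so that $\varepsilon\le1$. The number of these indices is at most
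\[
C(t^{-q}+t^{1-4q})\le Ct^{1-4q}.
\]
Summing over $t,2t,4t,\dots$, at most $Ct^{1-4q}$ indices satisfy $\delta_i>t$. If $\delta_k>0$, the choice $t=\delta_k/2$ gives $k\le C\delta_k^{1-4q}$, as required.
\end{proof}

\begin{remark}
A finite $R$ exists if $\{\Phi\le\Phi(x_0)\}$ is bounded. If $c\ge1/2$ and $z$ is any minimizer, then by \eqref{lyap} one can always take $R^2=\|x_0-z\|^2+4(\Phi(x_0)-\Phi(z))$.
\end{remark}

Our last theorem shows that all these bounds are attained. As in the slow examples of Cartis, Gould and Toint \cite{CGT10}, we prescribe the iterates and then interpolate. Here some functions determine the line search, while other, inactive functions steer the direction. A small turn at each iteration restores the slope lost in \eqref{frozen}.

\begin{theorem}\label{lower}
Let $c,\sigma\in(0,1)$ and $J=\lceil1/c\rceil$. There are $C,\varepsilon_0>0$, depending only on $c$ and $\sigma$, with the following property. Let $w$ be a concave modulus with $w(t)\ge t$, let $0<\varepsilon\le\varepsilon_0$, and let $w(\tau)=\varepsilon^3$. Each statement below holds for some problem and starting point with $n=J+2$ and $N\le3J+5$, satisfying \textbf{(H1)} with $\Phi(x_0)-M\le C$ and \textbf{(H2)} with modulus $Cw$.
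\begin{enumerate}
\item[(a)] $\sqrt{\theta_k}\ge\|p_k\|\ge\varepsilon$ for all $k\le1/(C\varepsilon\tau)$.
\item[(b)] In the case $w(t)=t$: the $f_j$ are convex, $\{\Phi\le\Phi(x_0)\}$ has diameter at most $C$, and $\Phi(x_k)-\min\Phi\ge\varepsilon/C$ for all $k\le\varepsilon^{-3}/C$.
\item[(c)] In the case $w(t)=t$: the $f_j$ are $1$-strongly convex, and $\Phi(x_k)-\min\Phi\ge\varepsilon^2/C$ for all $k\le\varepsilon^{-2}/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Choose $a>0$ such that
\begin{equation}\label{ca}
2<(1-c)(a^2+2)<2/\sigma.
\end{equation}
Choose $\vartheta$ with
\[
\frac{1-c}{c(J-1)+1-\sigma}<\vartheta<\frac{1-c}{c(J-1)}.
\]
Then $\vartheta<1$ because $cJ\ge1$. For a sufficiently large $B>1$, the numbers $S=a^2+2B$ and $b=\vartheta S$ satisfy
\begin{equation}\label{cb}
S-(1-\sigma)b<c\big(S+(J-1)b\big)<S,\qquad 2B-b\ge2.
\end{equation}
Fix an even, smooth, compactly supported function $W$ with $|W|,|W''|\le1/4$ that is a positive constant multiple of $\exp|y|$ for $\frac12\le|y|\le\frac32$.

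We use a large constant $A\ge1$ and a small constant $\ell_0>0$, both depending only on $c,\sigma$, and we choose $\varepsilon_0$ last. The constants in $O(\cdot)$ do not depend on $A$, $\ell_0$, $w$ or $\varepsilon$. Note that $\tau\le\varepsilon^3$. Choose $r\in[\varepsilon,\varepsilon/\sigma]$ and $\alpha\in[A\tau,A\tau/\sigma]$ such that $2r\sqrt{a^2+1}$ and $\alpha$ belong to $\{1,\sigma,\sigma^2,\dots\}$. Put
\[
\rho=\sqrt{a^2+1+J(J-1)r^2b^2},\qquad h=\frac{\alpha}{r\rho}.
\]
Let $K$ be the largest multiple of $J$ with $\ell:=Kh\le\ell_0$. For small $\varepsilon_0$, we have
\begin{equation}\label{K}
\ell\ge\ell_0/2,\qquad r^2\le\ell,\qquad K\ge\varepsilon/(C\tau).
\end{equation}

\emph{Step 2: the points and the functions.} We work with variables $X=(u,y,v)\in\R\times\R\times\R^J$, where $v=(v_0,\dots,v_{J-1})$. For $0\le i\le K$, define
\[
X_i=(aih,\,y_i,\,v^i),\qquad y_i=-1-\frac\ell2+ih,\qquad
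v^i_j=rbh\,\big((j-i)\bmod J\big).
\]
Put $P_i=(X_{i+1}-X_i)/h$ for $i<K$ and $P_K=(a,1,0)$, and write $P_i=(a,1,\pi^i)$. For $i<K$, the entry $\pi^i_j$ equals $rb(J-1)$ if $j\equiv i\pmod J$, and $-rb$ otherwise. Hence $\|P_i\|=\rho$ for $i<K$.

Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Let $V:\R\to\R^J$ be the even function given for $y\le0$ by
\[
V(y)=\sum_{i=0}^K\big(v^i+(y-y_i)\pi^i\big)\,\varphi\Big(\frac{y-y_i}h\Big).
\]
The summands have disjoint supports away from $0$. Thus $V$ is smooth, and
\begin{equation}\label{V}
\begin{gathered}
V(y_i)=v^i,\qquad V'(y_i)=\pi^i,\\
V=O(rh),\qquad V'=O(r),\qquad V''=O(r/h).
\end{gathered}
\end{equation}
Put $\eta=4Jbr$. Let $\Psi$ consist of $W(y)$ and the $J$ functions $\psi_j=\eta(v_j-V_j(y))$. Our family consists of the $3J+3$ functions
\begin{gather*}
T=-au+y^2-y_K^2,\qquad T_j=-au+B(y^2-y_K^2)-v_j/r\quad(0\le j<J),\\
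g\pm\psi\quad(\psi\in\Psi),\qquad\text{where } g=-au+\tfrac12y^2-1.
\end{gather*}
Let $F$ be their maximum. To each member $H$ of the family we associate the function $f(x)=r^2H(x/r)$. Under this scaling, $x=rX$ and $p(x)=rP$, where $P$ is the corresponding vector for the unscaled family. The Armijo test becomes
\begin{equation}\label{test}
F(X)-F(X+tP)>-ct\,F'(X;P),
\end{equation}
with trial values $t=\sigma^m/(r\|P\|)$, $m=0,1,\dots$. By Step 1, $h$ is a trial value when $P=P_i$ with $i<K$, and $2$ is a trial value when $P=P_K$.

\emph{Step 3: the direction at $X_i$ is $P_i$.} At any point $(u,\pm y_i,v^i)$, we have $g\pm\psi\le-au-\frac14+O(\ell)$. Therefore,
\begin{equation}\label{val}
F(u,\pm y_i,v^i)=-au+B(y_i^2-y_K^2)\ge-au.
\end{equation}
For $i<K$, the only active function is $T_j$ with $j\equiv i\pmod J$. For $i=K$, the active functions are $T$ and $T_0$.

By \eqref{V} and $W'(y_i)=-W(y_i)$,
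\[
\psi(X_i)+\ip{\nabla\psi(X_i)}{P_i}=0\qquad(\psi\in\Psi).
\]
Linearize each member of the family at $X_i$, evaluate at $X_i+P_i$, and omit the common contribution of $-au$. All the functions $g\pm\psi$ give the same value $\frac12y_i^2+y_i-1\ge-\frac32$. The function $T$ gives $-2+O(\ell)$, and each $T_j$ gives at most $-2B+b+O(\ell)\le-2+O(\ell)$. Hence the maximum is attained exactly by the functions $g\pm\psi$. Furthermore, at $X_i$,
\[
P_i+\nabla g=(0,1+y_i,\pi^i)=\xi\nabla W+\sum_j\xi_j\nabla\psi_j,
\]
where
\[
\xi_j=\frac{\pi_j^i}{\eta},\qquad\sum_j|\xi_j|\le\frac12,\qquad
\xi=\frac{1+y_i+\|\pi^i\|^2}{W'(y_i)}=O(\ell).
\]
For small $\ell_0$, the absolute values of the coefficients sum to at most $1$. So $-P_i$ is a convex combination of the vectors $\nabla g\pm\nabla\psi$, and \eqref{kkt} holds.

\emph{Step 4: the line search.} Let $i<K$. Then
\[
-F'(X_i;P_i)=S+(J-1)b+O(\ell),\qquad F(X_i)-F(X_{i+1})=h\big(S+O(\ell)\big).
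\]
By \eqref{cb}, $t=h$ passes \eqref{test}. Now let $t\ge h/\sigma$ and $j\equiv i+1\pmod J$. The function $T_j$ is convex and $T_j(X_i)=F(X_i)-bh$. Hence
\[
F(X_i)-F(X_i+tP_i)\le bh+t\big(S-b+O(\ell)\big)\le t\big(S-(1-\sigma)b+O(\ell)\big).
\]
By \eqref{cb}, every such $t$ is rejected. The algorithm therefore moves from $X_i$ to $X_{i+1}$.

At $X_K$, the slope is $s:=-F'(X_K;P_K)=a^2+2-\ell$, attained by $T$. We have
\[
X_K+2P_K=\big(a(\ell+2),\,-y_0,\,v^0\big).
\]
By \eqref{val}, the step $t=2$ decreases $F$ by $2a^2-2B\ell$. For small $\ell_0$ this exceeds $2cs$, by the first inequality in \eqref{ca}. For $t\ge2/\sigma$, the second inequality in \eqref{ca} gives
\[
F(X_K)-F(X_K+tP_K)\le T(X_K)-T(X_K+tP_K)=st-t^2\le cst.
\]
So the algorithm takes $t=2$. It arrives at the reflection of $X_0$ in $y$, translated in $u$. All our functions are even in $y$, and a translation in $u$ adds the same constant to each of them. Consequently, this cycle of $K+1$ iterations repeats forever, with alternating signs of $y$. Each cycle increases $u$ by $a(\ell+2)\le3a$, and $\|p_k\|\ge r\ge\varepsilon$ throughout.

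\emph{Step 5: proof of (a) and (b).} Write $x=(\tilde u,\tilde y,\tilde v)=rX$. Take $U=1/r$ for (a) and $U=1$ for (b). To every scaled function, add the convex function
\[
\chi(x)=\max\{\tilde u-U,0\}^2+\max\{\|\tilde v\|-1,0\}^2.
\]
It is nonnegative and vanishes near every point of the above orbit with $\tilde u<U$. Thus rejected steps remain rejected, and the orbit is unchanged as long as $\tilde u\le U/2$. By \eqref{K}, this lasts for at least
\[
K\big\lfloor U/(6ar)\big\rfloor\ge U/(C\tau)
\]
iterations.

Each resulting function is at least $-ar\tilde u-\|\tilde v\|+\chi(x)-O(r^2)$. Since $rU\le1$ and $\Phi(x_0)=O(r^2)$, \textbf{(H1)} holds with $\Phi(x_0)-M\le C$. Apart from $r^2\eta V_j(\tilde y/r)$, all terms have Lipschitz gradients with constant $O(1)$. By \eqref{V}, that term has first derivative $O(\varepsilon^3)$ and second derivative $O(\varepsilon^3/(A\tau))$. Its derivative therefore has modulus
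\[
C\varepsilon^3\min\{1,t/\tau\}\le Cw(t),
\]
where we used the concavity and monotonicity of $w$. This proves \textbf{(H2)}, and hence (a).

If $w(t)=t$, then $\tau=\varepsilon^3$ and $\eta|V_j''|=O(1/A)$. We fix $A$ so that $\eta|V_j''|\le1$. Then all the functions are convex. For $U=1$, the inequality $\Phi(x)\ge-ar\tilde u+\tilde y^2-r^2+\chi(x)$ shows that $\{\Phi\le\Phi(x_0)\}$ has diameter $O(1)$. Finally, \eqref{val} gives
\[
\min\Phi\le\Phi(1,ry_0,rv^0)=-ar+O(r^2),
\]
whereas $\Phi(x_k)\ge-ar/2$ as long as $\tilde u\le1/2$. This proves (b).

\emph{Step 6: proof of (c).} Take the convex family with $\tau=\varepsilon^3$, without $\chi$. Enlarge $\Psi$ by $\psi_*=u-a(y-y_0)$, and then add $\frac12\|X-X_0\|^2$ to all $3J+5$ functions. The scaled functions are $1$-strongly convex, and their gradients are Lipschitz with constant $O(1)$. Their values and gradients at $x_0$ are $O(1)$, so \textbf{(H1)} holds with $\Phi(x_0)-M\le C$.

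We check that the first $K$ steps are unchanged. We have $\psi_*(X_i)=\ip{\nabla\psi_*}{P_i}=0$, and the quadratic is common to all functions. Thus the comparisons of values and linearizations in Step 3 still hold. The vector $P_i+\nabla g$ gains the term $X_i-X_0$. To represent it, we give $\nabla\psi_*$ the coefficient $aih=O(\ell)$, change each $\xi_j$ by $(v_j^i-v_j^0)/\eta=O(h)$, and change $\xi$ by $O(\ell)$. The absolute values still sum to at most $1$, so the direction is $P_i$. In Step 4, the slopes change by $O(\ell)$, the decrease from $X_i$ to $X_{i+1}$ changes by $O(\ell h)$, and $T_j$ remains convex. Hence $x_i=rX_i$ for $i\le K$.

For $k\le K/2$, we conclude that
\[
\Phi(x_k)-\min\Phi\ge\Phi(x_k)-\Phi(x_K)\ge r^2\,\frac\ell2\big(S+O(\ell)\big)\ge\varepsilon^2/C.
\]
Since $K\ge\varepsilon^{-2}/C$ by \eqref{K}, this proves (c).
\end{proof}

\begin{remark}
For the class of problems in Theorem \ref{lower}(a) and $c\le\sigma$, the worst-case number of iterations needed for $\varepsilon$-stationarity thus lies between
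\[
\frac1{C\varepsilon\,w^{-1}(\varepsilon^3)}\qquad\text{and}\qquad
\frac C{\varepsilon\,w^{-1}(\varepsilon^3/C)},
\]
after enlarging $C$. For $w(t)=t+t^\nu$, both are of order $\varepsilon^{-1-3/\nu}$. Parts (b) and (c) match Theorem \ref{rates}(b),(c). For the parameters of \cite{XX}, the examples have $n=4$ and $N\le11$.
\end{remark}

\begin{remark}
The standard analysis of the classical test shows that the loss comes from the use of $\Phi'(x_k;d_k)$. Replace this number by $-\mu_k$ in the Armijo test, and let $c,\sigma\in(0,1)$ be arbitrary. For $0<t\le\|p_k\|$, convexity of $m_{x_k}$ and \textbf{(H2)} give $\Phi(x_k+td_k)\le\Phi(x_k)-t\mu_k+tw(t)$. Suppose that $\varepsilon\le1$, $\theta_k\ge\varepsilon^2$ and $0<\tau\le(1-c)\varepsilon-w(\tau)$. Then every $t\le\min\{\tau,\|p_k\|\}$ passes the test, and so $\Delta_k\ge c\sigma\varepsilon\tau$. The bound $O(1/(\varepsilon\tau))$ therefore holds with $\varepsilon$ in place of $\varepsilon^3$ in the condition on $\tau$.
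\end{remark}

\section{Conclusions}

We have shown that $c\le\sigma$ is necessary and sufficient for Algorithm X to have only stationary accumulation points on all $C^1$ minimax problems. With its original parameters, it converges whenever the $f_j$ are convex and a minimizer exists. We have also determined its worst-case complexity, which for Lipschitz gradients is of order $\varepsilon^{-4}$, $\varepsilon^{-3}$ and $\varepsilon^{-1}$ in the general, convex and strongly convex cases. For convex problems with several minimizers and $c<1/2$, we have proved convergence of the values but make no claim about convergence of the iterates. Inexact solution of the quadratic programs is not treated here.

\end{document}
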